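# Rounding SDPs for Connected Subgraph Detection under a Spectral Gap Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a well-connected subgraph with large total signal in a graph with nonnegative node values. Aksoylar, Orecchia and Saligrama relaxed this problem to a semidefinite program (SDP) and left open whether its solutions can be rounded with a worst-case guarantee. We show that their program has a polynomial integrality gap, and we give stronger programs that can be rounded.

Suppose an $n$-node graph of maximum degree $d$ has at most $k$ nodes that induce a subgraph with spectral gap $\lambda$. For every fixed $\epsilon>0$, our randomized polynomial-time algorithm finds $O(k)$ nodes that carry at least $1-\epsilon$ times as much signal and induce a subgraph with spectral gap $\Omega(\lambda/(d\log^2 n))$. This gives a constant-factor approximation of the elevated mean scan statistic, with the same loss in the gap. For our programs the factor $\log^2 n$ is optimal on graphs of degree at most three, even if small polynomial losses in size and signal are allowed.

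## 1. Introduction

We consider the problem of locating an anomalous region in a network, such as a group of neighboring counties with many cases of a disease. A standard approach maximizes a scan statistic over connected sets of nodes. Connectivity alone admits long, thin sets that link unrelated fluctuations, so one also asks for the induced subgraph to be well connected.

Aksoylar et al. (2017) expressed this requirement as a single linear matrix inequality and solved the resulting SDP by mirror descent. Their output is a fractional subgraph. They left worst-case rounding as future work and suggested that further constraints might be needed. The underlying question is whether one can efficiently find a heavy induced subgraph with a prescribed spectral gap. We answer it with a loss of $O(\log^2n)$ in the gap on bounded-degree graphs.

**Related work and contributions:** Matrix inequalities for subgraph connectivity were used by Qian & Saligrama (2014), who analyzed the fractional value as a test statistic on lattices. Work on finding or testing for induced expanders includes (Krivelevich, 2018; Peng & Shen, 2026). It concerns subgraphs on a constant fraction of the nodes and has no node values. Spectral rounding for network design (Lau & Zhou, 2020) keeps all nodes and has an additive cost proportional to $n$. Chan et al. (2022) avoid this cost for a single effective resistance. Capacitated network design has polylogarithmic approximations for flows between prescribed terminals (Andrews et al., 2010; Krishnaswamy et al., 2014). However, passing from a spectral gap $\lambda$ to cuts and back through Cheeger's inequality leaves a gap of order $\lambda^2$.

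We make three contributions.

1. We show that on bounded-degree graphs the original SDP essentially measures the squared signal near its anchor node. This confirms that it needs more constraints.
2. We give an algorithm that retains almost all of the signal, loses a constant factor in size, and loses $O(d\log^2n)$ in the spectral gap. To our knowledge, no earlier algorithm for this problem has a gap guarantee that is linear in $\lambda$ up to logarithms, even for bounded degree.
3. We prove a matching $\Omega(\log^2 n)$ integrality gap for our relaxations.

## 2. Connected Subgraph Detection

Let $G=(V,E)$ be a connected unweighted graph with $n\ge3$ nodes and degrees $d_u\le d$. Fix an anchor $r$, and let $D_u$ be the distance from $r$ to $u$. Write $\Lambda_r$ for the connected sets containing $r$, and $\partial A$ for the edges leaving $A$. For edge weights $a$ and a scalar or vector function $f$, put
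$$\mathcal E_a(f)=\sum_{uv\in E}a_{uv}\|f_u-f_v\|^2 .$$
We write $\mathcal E_S$ when $a$ is the indicator of the edges induced by $S$. Logarithms are natural. The letters $C,c$ denote positive constants that may change between occurrences.

**Elevated mean detection:** The observations form a vector $x\ge0$, as in the Poisson model. With $x(S)=\sum_{u\in S}x_u$, the scan statistic is $c_1(S)=x(S)/\sqrt{|S|}$.

**Characterizing subgraph connectivity:** A *weighted subgraph* is a pair $(\pi,a)$ with $\pi\neq0$, $0\le a_e\le1$ and $\sum_{e\ni u}a_e\le\pi_u\le d_u$. Consider the inequalities
$$\mathcal E_a(f)\ge\lambda\sum_u\pi_u(f_u-f_r)^2\quad\text{for all }f,\tag{1}$$
$$\mathcal E_a(f)\ge\lambda\min_{t}\sum_u\pi_u(f_u-t)^2\quad\text{for all }f.\tag{2}$$
A set $S$ gives the weighted subgraph with $\pi_u=d_u1\{u\in S\}$ and $\mathcal E_a=\mathcal E_S$. Its *anchored gap* $\lambda_S^r$ and its *spectral gap* $\lambda_S$ are the largest $\lambda$ satisfying (1) and (2), respectively. Both are infinite for $S=\{r\}$.

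Both notions are those of Aksoylar et al. (2017), who impose (1) with $\lambda=\gamma^2/2$ as a relaxation of conductance $\gamma$. Inequality (1) forces $|S|\le1+d_r/\lambda$, whereas (2) permits expanders of any size. Cauchy–Schwarz along paths gives
$$\lambda_S\ge\lambda_S^r\ge\frac1{d|S|^2}\qquad(S\in\Lambda_r).\tag{3}$$

Our main result is the following.

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there are a constant $C_\epsilon$ and a randomized polynomial-time algorithm with the following property. The input is $G$, $r$, $x\ge0$, $k$ and $\lambda\in(0,1]$. If $S^*\in\Lambda_r$ has $|S^*|\le k$ and $\lambda_{S^*}\ge\lambda$, then with probability at least $1-1/n$ the output $S\in\Lambda_r$ satisfies*
$$x(S)\ge(1-\epsilon)\,x(S^*),\qquad |S|\le C_\epsilon k,\qquad \lambda_S\ge\frac{\lambda}{C_\epsilon\, d\log^2n}.$$
*The same statement holds with the anchored gap in both hypothesis and conclusion.*

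The constant does not depend on $d$. Trying every $r$ removes the need for a given anchor. Trying every $k$ with $\epsilon=1/2$ gives the following.

**Corollary 2.1.** *For $x\ge0$ and $\lambda\in(0,1]$, a randomized polynomial-time algorithm finds, with probability at least $1-1/n$, a set $S\in\Lambda_r$ with $\lambda_S\ge c\lambda/(d\log^2n)$ and*
$$c_1(S)\ge c\max\{c_1(S^*):S^*\in\Lambda_r,\ \lambda_{S^*}\ge\lambda\}.$$
*Here $c$ is an absolute constant. The same holds for the anchored gap.*

## 3. Relaxation

### 3.1. The Original Program

Let $\mathrm{SDP}(\lambda)$ be the value of the program of Aksoylar et al. (2017). It maximizes $x^\top Mx$ over positive semidefinite, entrywise nonnegative $M$ of trace one, subject to (1) with $a_{uv}=M_{uv}$ and $\pi_u=d_uM_{uu}$. It is a relaxation of the maximum of $c_1(S)^2$.

**Theorem 3.1.** *For $x\ge0$ and $0<\lambda\le1$,*
$$\frac12\sum_{u:\,D_u\le(2d\lambda)^{-1/2}}x_u^2\ \le\ \mathrm{SDP}(\lambda)\ \le\ 4d\sum_ux_u^2\,e^{-\sqrt\lambda D_u}.$$

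This theorem and the remaining statements of Sections 3 and 4 are proved in the appendix.

For an example, take a complete binary tree rooted at $r$, with $x\equiv1$ and $\lambda=c/\log^2n$. Then $\mathrm{SDP}(\lambda)\ge n/2$, while every $S\in\Lambda_r$ has $c_1(S)^2=|S|\le1+2/\lambda^r_S$. Any rounding therefore loses a polynomial factor in the objective or in the anchored gap.

### 3.2. Spectral Gaps and Wires

By (3) we may assume $\lambda\ge n^{-3}$ from now on. Set
$$h=\lceil C_0\log n/\sqrt\lambda\rceil,$$
where $C_0\ge1$ is an absolute constant fixed in Lemma 3.3.

A *wire* is a connected subgraph $P$ of $G$ with an integer *stretch* $\ell_e\ge1$ on each edge. Its *length* is $\sum_{e\in P}\ell_e$, which bounds its number of edges. It places *load* $1/\ell_e$ on each of its edges. Two wires that share a node can be united, keeping the smaller stretch on common edges. Lengths and loads are subadditive under this operation.

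In a family of wires, let $\omega_e$ be the total load on $e$. A wire of the family is *$b$-good* if $\sum_{e\in P}\ell_e\omega_e\le b$. Let $\mathrm{osc}_Pf=\max_Pf-\min_Pf$.

**Lemma 3.1.** *If $S$ contains the $b$-good wires $P_1,\dots,P_N$ of a family, then $\sum_i(\mathrm{osc}_{P_i}f)^2\le b\,\mathcal E_S(f)$ for all $f$.*

To find wires with small load, it suffices to find short paths that are cheap under given edge prices. We write $\xi(P)=\sum_{e\in P}\xi_e$.

**Lemma 3.2.** *Let $(u,v)$ be a random pair of nodes. Suppose that, for every unit vector $\xi\in\mathbb R_+^E$, an oracle supplies $u$–$v$ paths $P_{uv}$ with at most $h'/2$ edges for a set of pairs of probability at least $1-\eta$. Suppose also that $\mathbb E\,\xi(P_{uv})^2\le\kappa$, where missing paths count as zero.*

*Then $u$ and $v$ can be joined, with probability at least $1-\eta$, by a random wire of length at most $h'$ whose expected load on every edge is at most $4\kappa/h'$. The construction uses $O(1+(h'/\kappa)\log n)$ oracle calls.*

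The next lemma converts a spectral gap into wires. Kahale (1997) showed that weighted canonical paths certify a spectral gap up to a factor $O(\log^2n)$. We also need every path to be short, because its nodes will join the output. We obtain this with an exponential test function in the style of Agmon (1982).

**Lemma 3.3.** *Let $(\pi,a)$ be a weighted subgraph, let $K=\sum_u\pi_u$, and let $u,v$ be independent with law $\pi/K$. For a suitable $C_0$ the following hold.*

*(i) Assume (1). In polynomial time one can construct a random wire from $u$ to $r$, present whenever $\pi_u\ge1/n$, with length at most $h$ and expected load at most $h/K$ on every edge.*

*(ii) Assume (2), and that every positive $\pi_u$ is at least $1/n$. Then there is a random wire from $u$ to $v$ with the same bounds.*

### 3.3. Two Stronger Programs

Fix a size $k$ and a target signal $W>0$, and let $m=\min(h,k)$. Let $\mathcal P$ be the set of $y\in[0,1]^V$ such that
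$$x\cdot y\ge W,\qquad y_u=0\ \text{ if }D_u>m,$$
and such that some $z\in\mathbb R_+^E$ satisfies
$$z(E)\le k,\qquad z_{uv}\le\min(y_u,y_v),\qquad z(\partial A)\ge y_u\quad(u\in A\subseteq V\setminus\{r\}).$$

**The anchored program (R1):** Find $y\in\mathcal P$ and $0\le a_{uv}\le\min(y_u,y_v)$ satisfying (1) with $\pi_u=d_uy_u$. This keeps the original matrix inequality, adds linear constraints, and measures the signal linearly.

**The lifted program (R2):** Inequality (2) is not convex in $(\pi,a)$, since a mixture of two expanders need not expand. We therefore describe three random nodes of the unknown set, in the manner of Sherali & Adams (1990). Fix a volume $K\ge k$. Find an exchangeable law $\mu$ of $(s,u,v)\in V^3$ that satisfies the following whenever the conditioning event has positive probability.

- **(a)** For each $s$ there is $a^s\in[0,1]^E$ with $a^s(E)\le K$ and $\mathcal E_{a^s}(f)\ge\frac{\lambda K}2\,\mathbb E[(f_u-f_v)^2\mid s]$ for all $f$.
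- **(b)** Given $(s,u,v)$, there is a random wire from $u$ to $v$ of length at most $h$. Given $s$ alone, its expected load on every edge is at most $h/K$.
- **(c)** For each $(s,v)$, the vector $y^{sv}_u=K\mu(u\mid s,v)/d_u$ lies in $\mathcal P$.

After multiplication by the conditioning probabilities, (a) consists of linear matrix inequalities and (c) is linear. Constraint (b) is a flow problem on $V\times\{0,\dots,h\}$, in which an arc $(i,t)\to(j,t+\ell)$ puts load $1/\ell$ on the edge $ij$. Cut constraints are separated by maximum flow. Both programs are therefore solvable in polynomial time. Our test functions are polynomially bounded, so sufficiently small inverse-polynomial errors in the matrix inequalities are harmless, and we ignore them.

Both programs are relaxations. Let $S^*\in\Lambda_r$ have $|S^*|=k$, $x(S^*)\ge W$ and the appropriate gap at least $\lambda$. Lemma 3.3 places $S^*$ within distance $m$ of $r$. Taking $z$ to be a spanning tree shows that $1_{S^*}\in\mathcal P$, which settles (R1). For (R2), let $K=\sum_{u\in S^*}d_u$ and draw $s,u,v$ independently from $S^*$ in proportion to degree. Then (a) is (2), (b) is Lemma 3.3(ii), and $y^{sv}=1_{S^*}$.

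Neither program can be rounded with a loss of $o(\log^2n)$ in the gap.

**Theorem 3.2.** *There are constants $\lambda,c>0$ and arbitrarily large graphs of degree at most three with the following properties.*

*(i) In one family, (R1) is feasible for some $k$ and $W>0$, but every $S\in\Lambda_r$ with $x(S)>0$ has $\lambda_S^r=O(1/\log^2n)$.*

*(ii) In another, (R2) is feasible with $x\equiv1$ and $W=k$, but every $S$ with $kn^{-c}\le|S|\le kn^c$ has $\lambda_S=O(1/\log^2n)$.*

## 4. Rounding the SDPs

The output is assembled from $O(k/m)$ small trees. Sampling these trees independently keeps the load on each edge small in expectation. Put $Q=3k/m$.

**Lemma 4.1.** *Given $y\in\mathcal P$, one can sample in polynomial time a piece that is either empty or consists of a tree with at most $3m$ edges, a handle in the tree, and a set of credited nodes in the tree. All its nodes lie within distance $m$ of $r$, and:*

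1. *Node $u$ is credited with probability $\hat y_u/Q$, where $\hat y=Wy/(x\cdot y)$.*
2. *Each edge lies in the piece with probability at most $2/Q$.*
3. *A nonempty piece is either rooted or free. It is rooted with probability at most $1/Q$, and then its handle is $r$. It is free with handle $u$ with probability at most $d_uy_u/k$.*

For (R1), the pieces are wired to $r$. For (R2), we first need a backbone to wire them to. A solution may mix many unrelated subgraphs, so we reweight it until two independent nodes can usually be joined.

We choose the weights by trading internal connectivity against entropy. This is a soft version of the extremal choice of an expanding subgraph by Komlós & Szemerédi (1996). The proof combines the updates of Blahut (1972) with a discrete form of Herbst's concentration argument. The resulting wires have length $O(h)$, so the reweighting costs no further logarithm.

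**Lemma 4.2.** *Fix $\eta\in(0,1)$. From a solution of (R2), one can compute in polynomial time positive weights $g$ with*
$$\mathbb E_\mu\, g_s=1,\qquad \mathbb E_\mu\min(g_s,g_v)\ge1/6,$$
*together with the following routing. Two independent nodes with law $\beta_v=\mu(v)g_v$ are joined, with probability at least $1-\eta$, by a wire of length at most $C_\eta h$. Its expected load on every edge is at most $C_\eta h/K$.*

Algorithm 1 uses constants $\tau,\eta,b$ that depend only on $\epsilon$. Pieces and shortest paths are given stretch one.

---

**Algorithm 1** Rounding, for $k>h$

1. Set $q=\lceil\tau Q\rceil$.
2. **Backbone for (R1).** Set $v_i=r$ and $y^i=y$ for $i\in[q]$, and set $\mathcal I=[q]$.
3. **Backbone for (R2).**
   - Draw $q$ independent pairs $(s_i,v_i)$ with probabilities proportional to $\mu(s,v)\min(g_s,g_v)$. Set $y^i=y^{s_iv_i}$.
   - Take a graph $X$ on $[q]$ with bounded degree and edge expansion at least an absolute constant $c_X$.
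   - For each edge $ij$ of $X$, independently draw a wire from $v_i$ to $v_j$ using Lemma 4.2. Delete $ij$ if its wire is missing or is not $bh$-good in this family.
   - While a spectral sweep finds a set $A$ of at most half the remaining vertices with fewer than $c_X|A|/4$ remaining edges leaving it, remove $A$.
   - If at least $q/4$ vertices are removed, return $\{r\}$. Otherwise let $\mathcal I$ be the remaining vertices, and keep the wires of the remaining edges.
4. **Limbs.** For each $i\in[q]$, independently draw a piece from $y^i$ and join its handle $u$ to $v_i$. For a free piece, use the wire of Lemma 3.3(i) in (R1), or the wire of $(s_i,u,v_i)$ in (R2). For a rooted piece, or if $\pi_u<1/n$ in (R1), use a shortest path. Call the union limb $i$.
5. Return the nodes of the backbone, of the limbs $i\in\mathcal I$ that are $bh$-good in the family of all limbs, and of a shortest path from $r$ to one $v_i$ with $i\in\mathcal I$.

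---

If $k\le h$, we instead draw $q$ pieces from any one vector of $\mathcal P$ in the solution and join each to $r$ by a shortest path.

**Theorem 4.1.** *For every $\epsilon\in(0,1)$, the constants can be chosen so that a feasible solution of (R1) or (R2) is rounded to $S\in\Lambda_r$ with $\mathbb E\,x(S)\ge(1-\epsilon)W$. Every output has $|S|\le C_\epsilon k$. Its anchored gap for (R1), or its spectral gap for (R2), is at least $\lambda/(C_\epsilon d\log^2n)$.*

**Choosing the parameters:** Theorem 2.1 now follows. Try every value of $|S^*|\le k$ and, for (R2), every value of its volume. For each guess, set $x$ to zero beyond distance $m$ from $r$, and let $x_{\max}$ be the largest remaining value. For the correct guess this does not change $x(S^*)$.

If $x(S^*)\le x_{\max}$, a shortest path to a node of value $x_{\max}$ suffices, by (3). Otherwise $x(S^*)\in[x_{\max},nx_{\max}]$. A geometric grid in this interval contains some $W$ with $(1-\epsilon/3)x(S^*)\le W\le x(S^*)$.

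Apply Theorem 4.1 with $\epsilon/3$. Since $x(S)\le nW$, one trial reaches $(1-2\epsilon/3)W$ with probability at least $\epsilon/(3n)$. Repeat $O(n\log n/\epsilon)$ times for each guess, and return the heaviest set found.

**Future work:** The running time is a large polynomial, and a practical solver for (R2) remains to be found. Our results do not cover signed data or the correlation statistic of Aksoylar et al. (2017). Theorem 3.2 concerns our two programs and is not a hardness result for all algorithms. We also do not show that the factor $d$ is necessary.

## References

Agmon, S. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

Aksoylar, C., Orecchia, L., and Saligrama, V. Connected subgraph detection with mirror descent on SDPs. In *ICML*, 2017.

Andrews, M., Antonakopoulos, S., and Zhang, L. Minimum-cost network design with (dis)economies of scale. In *FOCS*, 2010.

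Arora, S., Hazan, E., and Kale, S. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

Bang-Jensen, J., Frank, A., and Jackson, B. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 8, 1995.

Blahut, R. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory*, 18, 1972.

Bollobás, B. The isoperimetric number of random regular graphs. *European J. Combin.*, 9, 1988.

Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52, 1985.

Chan, P. H., Lau, L. C., Schild, A., Wong, S. C., and Zhou, H. Network design for $s$-$t$ effective resistance. *ACM Trans. Algorithms*, 18, 2022.

Kahale, N. A semidefinite bound for mixing rates of Markov chains. *Random Structures & Algorithms*, 11, 1997.

Komlós, J. and Szemerédi, E. Topological cliques in graphs II. *Combin. Probab. Comput.*, 5, 1996.

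Krishnaswamy, R., Nagarajan, V., Pruhs, K., and Stein, C. Cluster before you hallucinate: approximating node-capacitated network design and energy efficient routing. In *STOC*, 2014.

Krivelevich, M. Finding and using expanders in locally sparse graphs. *SIAM J. Discrete Math.*, 32, 2018.

Lau, L. C. and Zhou, H. A spectral approach to network design. In *STOC*, 2020.

Peng, P. and Shen, R. Testing for a large induced expander: sublinear algorithms and query lower bounds. arXiv:2611.04766, 2026.

Post, I. and Swamy, C. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *SODA*, 2015.

Qian, J. and Saligrama, V. Efficient minimax signal detection on graphs. In *NIPS*, 2014.

Sherali, H. D. and Adams, W. P. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3, 1990.

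Shisha, O. and Mond, B. Bounds on differences of means. In *Inequalities*. Academic Press, 1967.

## Appendix

### A.1. Proof of Theorem 3.1

**Upper bound.** Let $w_u=\sqrt{M_{uu}}$, so that $M_{uv}\le w_uw_v$. Put $t=\sqrt\lambda/2$, $f_u=e^{tD_u}$ and $Z=\sum_ud_uw_u^2f_u^2$. On each edge, $(f_u-f_v)^2\le2t^2f_uf_v$. Also $(f_u-1)^2\ge f_u^2/2-1$. Hence (1) gives
$$\lambda(Z/2-d)\le2t^2\sum_{uv\in E}w_uf_u\,w_vf_v\le\lambda Z/4 .$$
Thus $Z\le4d$. By Cauchy–Schwarz, $x^\top Mx\le(x\cdot w)^2\le Z\sum_ux_u^2f_u^{-2}$.

**Lower bound.** Let $R=(2d\lambda)^{-1/2}$. If $R<1$, take $M=e_re_r^\top$. Otherwise, for each $u$ with $D_u\le R$, fix a shortest $r$–$u$ path. Let $w^u$ equal $1$ at $u$, $R^{-1/2}$ on the rest of this path, and zero elsewhere.

Then $\|w^u\|^2\le2$, and $w^u_iw^u_j\ge1/R$ on each path edge. For each node $i$ of the path, $(f_i-f_r)^2$ is therefore at most $R^2$ times the energy of $f$ under these edge weights. So $w^u(w^u)^\top$ satisfies (1).

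As in Theorem 3.4 of Aksoylar et al. (2017), combine these vectors by setting $w_i^2=\sum_ux_u^2(w_i^u)^2$. Cauchy–Schwarz gives $w_iw_j\ge\sum_ux_u^2w_i^uw_j^u$, so $ww^\top$ satisfies (1). Let $\sigma=\sum_{D_u\le R}x_u^2$, which we may assume is positive. Then $x\cdot w\ge\sigma$ and $\|w\|^2\le2\sigma$. Take $M=ww^\top/\|w\|^2$. ∎

### A.2. Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** For a good wire $P$, Cauchy–Schwarz gives
$$(\mathrm{osc}_Pf)^2\le\Big(\sum_{uv\in P}|f_u-f_v|\Big)^2\le b\sum_{uv\in P}\frac{(f_u-f_v)^2}{\ell_{uv}\,\omega_{uv}}.$$
On each edge, the coefficients $1/(\ell_e\omega_e)$ sum to at most one over the wires. ∎

**Lemma 3.2.** Give a supplied path the stretches
$$\ell_e=\max\Big(1,\Big\lceil\frac{h'\xi_e}{2\xi(P)}\Big\rceil\Big),$$
or all stretches one if $\xi(P)=0$. Its length is at most $h'$, and $\sum_{e\in P}\xi_e^2/\ell_e\le2\xi(P)^2/h'$. The vector $L\in[0,1]^E$ of expected loads thus satisfies $\sum_e\xi_e^2L_e\le2\kappa/h'$.

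Now use multiplicative weights (Arora et al., 2012). In round $t$, take $\xi_e^2$ proportional to $\exp(\frac12\sum_{j<t}L_e^j)$. Since $e^{L/2}\le1+0.65L$ on $[0,1]$, the sum of these exponentials grows by a factor at most $\exp(1.3\kappa/h')$ in each round. After $T$ rounds,
$$\max_e\frac1T\sum_{t\le T}L_e^t\le\frac{2.6\kappa}{h'}+\frac{2\log|E|}T .$$
Take $T=\lceil2(h'/\kappa)\log|E|\rceil$, and use the wires of a uniformly random round. ∎

### A.3. Proof of Lemma 3.3

Fix a unit vector $\xi\ge0$. Put $R=4/\sqrt\lambda$ and $t_0=R/\sqrt K$. For $t\ge t_0$, let $\rho_t$ be the shortest-path metric with edge lengths $1/R+\xi_e/t$.

**A center.** In case (i), let $o=r$ and $B=\{r\}$.

In case (ii), the bounds $a\le1$ and $a(E)\le K/2$ give
$$\sum_{uv}a_{uv}\rho_{t_0}(u,v)^2\le3K/R^2\le\lambda K.$$
By Bourgain (1985), every $n$-point metric has a 1-Lipschitz map into Euclidean space that shrinks distances by a factor at most $C\log n$. Applying (2) to the coordinates of this map gives $\mathbb E\rho_{t_0}(u,v)^2\le C\log^2n$. So some $\rho_{t_0}$-ball $B$, with center $o$ and radius $C\log n$, has $\pi(B)\ge K/2$.

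In both cases,
$$\sum_u\pi_uf_u^2\le\frac2\lambda\,\mathcal E_a(f)\qquad\text{whenever }f=0\text{ on }B.\tag{4}$$
In case (ii) this holds because a function supported on at most half the mass has variance at least half its second moment.

**A test function.** Define
$$\phi_t(u)=t\min\{1,\,n^{-3}e^{\rho_t(u,B)}\},\qquad F_u=\max_{t_0\le t\le n^3t_0}\phi_t(u).$$
Then $F\ge t_0$, with equality on $B$. For an edge $uv$ we have $\phi_t(v)\ge\phi_t(u)(1-1/R-\xi_{uv}/t)$. Since $\phi_t\le t$, it follows that
$$|F_u-F_v|\le\max(F_u,F_v)/R+\xi_{uv}.$$
Let $Z=\sum_u\pi_uF_u^2$. Using $\sum_{e\ni u}a_e\le\pi_u$, we get $\mathcal E_a(F)\le2Z/R^2+2$. Applying (4) to $F-t_0$ gives
$$Z\le2Kt_0^2+\frac4\lambda\Big(\frac{2Z}{R^2}+2\Big)=\frac52R^2+\frac Z2 .$$
Hence $Z\le5R^2$.

**The paths.** Let $\pi_u\ge1/n$ and put $t=2F_u$. Since $K\le n^2$ and $n\ge3$,
$$t\le2\sqrt{5nK}\,t_0\le n^3t_0 .$$
Thus $\phi_t(u)\le F_u<t$, which forces $\rho_t(u,B)<3\log n$. As $\rho_t\le\rho_{t_0}$, we obtain $\rho_t(u,o)\le C\log n$.

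A $\rho_t$-shortest path $P_u$ from $u$ to $o$ therefore has at most $CR\log n$ edges, and $\xi(P_u)\le CF_u\log n$. For large $C_0$, each $P_u$ has at most $h/4$ edges and
$$\sum_{u:\,\pi_u\ge1/n}\pi_u\,\xi(P_u)^2\le h^2/16 .$$
Use $P_u$ in case (i), and a path within $P_u\cup P_v$ in case (ii). Lemma 3.2 applies with $h'=h$ and $\kappa=h^2/(4K)$. The oracle can compute a cheapest path with at most $h/2$ edges by Bellman–Ford. ∎

### A.4. Proof of Theorem 3.2

In both parts, $y_u=\theta^{D_u}$ and $a_{uv}=\min(y_u,y_v)$. Let $z=a$ on a breadth-first tree and $z=0$ elsewhere. The cut constraints hold because every edge on the tree path from $u$ to $r$ has $z_e\ge y_u$. Also $z(E)=\sum_uy_u-1$.

**(i)** Take a complete binary tree of depth $k$, let $\theta=1/4$, and let $x$ be the indicator of the leaves. Put $W=x\cdot y$. Suppose $f_r=0$. If $u'$ is the parent of $u$, then $f_u^2\le\frac32f_{u'}^2+3(f_u-f_{u'})^2$. Summing with weights $y_u$ gives
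$$\sum_uy_uf_u^2\le\frac34\sum_uy_uf_u^2+3\mathcal E_a(f).$$
So (1) holds with $\lambda=1/36$. Since $k\le h$ and $z(E)\le1$, (R1) is feasible.

A set $S\in\Lambda_r$ with $x(S)>0$ contains a root–leaf path. Let $f_u$ be the depth of the node of this path nearest to $u$. Then $\mathcal E_S(f)=k$ and $\sum_Sf_u^2\ge k^3/3$. Hence $\lambda^r_S\le3/k^2$.

**(ii)** Take a random cubic graph. With probability tending to one it is an expander (Bollobás, 1988). It then has diameter $O(\log n)$, and $\mathcal E_V(f)\ge c_0\sum_uf_u^2$ whenever $f$ is supported on at most $n/2$ nodes.

*Feasibility.* Apply the last inequality to $f\sqrt y$. Since $y$ changes by a factor at most $1/\theta$ across an edge,
$$c_0\sum_uy_uf_u^2\le2\mathcal E_a(f)+6(1-\theta)^2\sum_uy_uf_u^2 .$$
Take $\theta$ in a fixed interval just below one, and apply this to the positive and negative parts of a function minus its median. This proves (2) for $\pi=3y$ and $\lambda=c_0/12$.

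For $\theta$ close enough to one, every $y_u$ is at least $n^{-1/2}$. Only $O(\sqrt n)$ nodes have $D_u\le\frac12\log_2n$. Therefore $k=\sum_uy_u$ satisfies $\sqrt n\le k\le n^{1-2c}$ for some constant $0<c\le1/4$. By continuity we may choose $\theta$ so that $k$ is an integer.

Take $K=3k$, $\mu=(\pi/K)^{\otimes3}$ and $a^s=a$. Lemma 3.3(ii) gives (b) and shows that the diameter is at most $h$. Since $y^{sv}=y\in\mathcal P$, (R2) is feasible.

*Small sets are sparse.* In the configuration model, $2j$ given half-edges are matched among themselves with probability at most $(2j/3n)^j$. The expected number of $s$-node sets spanning at least $s+t$ edges is thus at most
$$(en/s)^s\,8^s\,(s/n)^{s+t}=(8e)^s(s/n)^t .$$
For a large constant $C'$, a union bound shows that with probability tending to one, no set with $s\le n^{1-c}$ spans $s+t$ edges with $t\ge\max(1,C's/\log n)$. The model is simple with probability bounded below, so the same holds for random simple cubic graphs.

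*Integral solutions.* Let $S$ be connected with $n^{1/4}\le|S|\le n^{1-c}$. Disconnected sets have gap zero.

Suppose first that $S$ induces at most $|S|$ edges. A spanning tree has an edge that splits it into two parts of size $\Omega(|S|)$. At most two induced edges cross this cut, so $\lambda_S=O(1/|S|)$.

Otherwise, the 2-core of the induced graph has $s$ nodes and $s+t$ edges with $1\le t<C's/\log n$. It is a subdivision of a cubic multigraph with $3t$ edges. It therefore contains $\ell=\Omega(\log n)$ consecutive nodes of core degree two.

Place two tent functions of slope one on this path, with disjoint and nonadjacent supports of size $\Theta(\ell)$. Extend them to be constant on each tree hanging from the core. Each has energy $O(\ell)$ and squared norm $\Omega(\ell^3)$. A linear combination with degree-weighted mean zero gives $\lambda_S=O(\ell^{-2})$. ∎

### A.5. Proof of Lemma 4.1

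We use the theorem of Bang-Jensen et al. (1995), in the polynomial-time form of Post & Swamy (2015). Consider a digraph with rational capacities in which every node other than $r$ has in-capacity at least its out-capacity. One can compute a distribution over out-trees rooted at $r$ with two properties:

- Each arc is used with probability at most its capacity.
- Each node $u$ is present with probability at least the minimum of one and the maximum flow from $r$ to $u$.

Apply this with capacity $z_e$ in both directions of each edge. We obtain a random tree $T\ni r$ with $\Pr(u\in T)\ge y_u$ and $\Pr(e\in T)\le2z_e\le2$. Its edges have $z_e>0$, so its nodes lie within distance $m$ of $r$.

A tree with fewer than $m$ edges forms one rooted piece. Partition any larger tree into edge-disjoint subtrees with between $m$ and $3m$ edges, and call these pieces free. To do so, repeatedly detach a subtree with between $m$ and $2m$ edges that leaves the rest connected, until at most $3m$ edges remain.

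The expected number of pieces is at most $1+2k/m\le Q$. Output each piece with the probability of its tree divided by $Q$. Output the empty piece with the remaining probability.

The handle of a free piece is a uniform endpoint of a uniform edge of the piece. The probability of a free piece with handle $u$ is at most
$$\frac1Q\sum_{e\ni u}\frac{2z_e}{2m}\le\frac{d_uy_u}{3k}.$$
Finally, assign each node of each tree to one piece containing it. If that piece is output, credit the node with probability $\hat y_u/\Pr(u\in T)\le1$. ∎

### A.6. Proof of Lemma 4.2

Let $\Phi$ denote the harmonic mean of three positive numbers, and let $H$ denote Shannon entropy. For positive $g$ with $\mathbb E_\mu g_s=1$, put $\beta_v=\mu(v)g_v$ and
$$J(g)=\mathbb E_\mu\Phi(g_s,g_u,g_v)-\frac{H(\beta)}{2\log n}.$$
Always $J\le1$, and $g\equiv1$ has $J\ge1/2$. We start there and only increase $J$. Since $\Phi$ is at most three times its smallest argument, $\mathbb E_\mu\min(g_s,g_v)\ge1/6$ holds throughout.

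Fix a unit vector $\xi\ge0$. Let $\rho$ be the shortest-path metric with edge lengths $\sqrt\lambda(1+\sqrt K\xi_e)$. We will either increase $J$ by $c_\eta/\log n$, or find a $\rho$-ball of radius $C_\eta\log n$ and $\beta$-mass at least $1-\eta/2$.

The weights $a=\sum_s\beta_sa^s$ satisfy $a\le1$ and $a(E)\le K$. Hence $\sum_{uv}a_{uv}\rho(u,v)^2\le4\lambda K$. Averaging constraint (a) over $s\sim\beta$ shows that every $L$-Lipschitz vector function $f$ satisfies
$$\mathbb E_\mu\big[g_s\|f_u-f_v\|^2\big]\le8L^2.\tag{5}$$

**Splitting the weights.** For a law $\nu$ on $V$ and $\delta>0$, define a kernel on the support of $\nu$ by
$$p_v(o)\propto\nu_o\,e^{-\delta\rho(o,v)}.\tag{6}$$
The ratio $p_u(o)/p_v(o)$ lies between $e^{-2\delta\rho(u,v)}$ and its reciprocal. Therefore
$$\|\sqrt{p_u}-\sqrt{p_v}\|^2\le\sum_o\max\{p_u(o),p_v(o)\}\,\delta^2\rho(u,v)^2\le2\delta^2\rho(u,v)^2.\tag{7}$$
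Draw $v\sim\beta$ and then $o\sim p_v$. Let $\nu'$ be the law of $o$, and let $I$ be the mutual information between $v$ and $o$. The weights $g^o_v=g_vp_v(o)/\nu'_o$ are positive and have mean one. We claim that
$$\sum_o\nu'_oJ(g^o)\ge J(g)-144\delta^2+\frac I{2\log n}.\tag{8}$$

The average entropy decreases by exactly $I$, so it remains to bound the loss in $\Phi$. We use an inequality of Shisha & Mond (1967). Weighted arithmetic and harmonic means $\mathsf A,\mathsf H$ of numbers in $[\alpha,\alpha']$, with $\alpha>0$, satisfy
$$\mathsf A-\mathsf H\le(\sqrt{\alpha'}-\sqrt\alpha)^2 .$$
To see this, average $p+\alpha\alpha'/p\le\alpha+\alpha'$ and use $\mathsf H+\alpha\alpha'/\mathsf H\ge2\sqrt{\alpha\alpha'}$.

Fix a triple $(s,u,v)$. The ratio
$$\Phi\big(g_sp_s(o),\,g_up_u(o),\,g_vp_v(o)\big)\big/\Phi(g_s,g_u,g_v)$$
is the harmonic mean of $p_s(o),p_u(o),p_v(o)$ with weights proportional to $1/g_s,1/g_u,1/g_v$. The corresponding arithmetic means sum to one over $o$. By homogeneity of $\Phi$, the loss for this triple is at most
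$$\Phi(g_s,g_u,g_v)\Big(\|\sqrt{p_s}-\sqrt{p_u}\|^2+\|\sqrt{p_s}-\sqrt{p_v}\|^2+\|\sqrt{p_u}-\sqrt{p_v}\|^2\Big).$$
In each term, bound $\Phi$ by three times the weight of the omitted node. By exchangeability, (5) and (7), the expected loss is at most $9\cdot16\delta^2$. This proves (8).

In particular, if $I>290\delta^2\log n$, then some $g^o$ increases $J$ by at least $\delta^2$.

**Finding a ball.** Put $\delta_j=2^{-j}$, and let $p^0$ be the identity kernel. Let $p^j$ be the kernel (6) with $\delta=\delta_j$, where $\nu$ is the output law of $p^{j-1}$. Write $I_j$ for the mutual information and $\bar\rho_j$ for the mean of $\rho(o,v)$. Initially $I_0\le\log n$ and $\bar\rho_0=0$.

Continue up to the first $j$ with $290\delta_j^2\log n\le\eta^2/8$. If some $I_j$ exceeds $290\delta_j^2\log n$ along the way, we increase $J$ by $c_\eta/\log n$. Suppose this does not happen.

By the Gibbs variational principle, $p^j_v$ minimizes $\mathrm{KL}(p\|\nu)+\delta_j\mathbb E_{o\sim p}\rho(o,v)$. Compare it with $p_v^{j-1}$ and average over $v\sim\beta$. This gives
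$$\bar\rho_j\le\bar\rho_{j-1}+I_{j-1}/\delta_j\le\bar\rho_{j-1}+1160\,\delta_j\log n .$$
Hence $\bar\rho_j\le1160\log n$ for all $j$.

At the last step, Pinsker's inequality puts the law of $(o,v)$ within total variation $\eta/4$ of the product of its marginals. By Markov's inequality, $\rho(o,v)\le4640\log n/\eta$ with probability at least $1-\eta/2$ under that product. Some center $o$ therefore gives the required ball.

**Routing.** Two independent nodes from $\beta$ both lie in the ball with probability at least $1-\eta$. A $\rho$-shortest path between them then has at most $C_\eta h$ edges and $\xi$-length at most $C_\eta h/\sqrt K$. This is an oracle for Lemma 3.2 with $h'=2C_\eta h$ and $\kappa=C_\eta^2h^2/K$.

Whenever $J$ increases, restart that procedure with the new $g$. There are at most $O_\eta(\log n)$ restarts. ∎

### A.7. Proof of Theorem 4.1

We choose $\tau\ge1$ large, then $\eta$ small, and then $b$ large. Implied constants may depend on $\epsilon$, except that the load bounds below do not depend on $b$. Suppose first that $k>h$, so that $m=h$ and $q=O(k/h)$.

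**The backbone.** In (R2), a pair $(s,v)$ is drawn with probability at most $6\mu(s,v)\min(g_s,g_v)$. Thus each $v_i$ has law at most $6\beta$. Each backbone wire is missing with probability at most $36\eta$, and it has expected load $O(h/K)$ on every edge.

Condition on the wire of $ij$ and its endpoints. The edges of $X$ meeting $\{i,j\}$ contribute load $O(1)$. All other wires retain their original laws and contribute expected load $O(qh/K)=O(1)$, because $K\ge k$. The conditional expectation of $\sum_e\ell_e\omega_e$ is therefore $O(h)$.

For large $b$, Markov's inequality shows that each edge of $X$ is deleted with probability at most $37\eta$. For small $\eta$, fewer than $c_Xq/48$ edges are then deleted with probability at least $1-\epsilon/3$.

On this event the algorithm does not fail. Otherwise, consider the first time the removed set $U$ has $|U|\ge q/4$. Then $|U|\le3q/4$, so at least $c_X|U|/3$ edges of $X$ leave $U$. Fewer than $c_X|U|/4$ of these were undeleted. This requires at least $c_Xq/48$ deletions, a contradiction.

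When the sweeps stop, Cheeger's inequality gives the remaining graph on $\mathcal I$ a constant spectral gap. Together with Lemma 3.1, this shows that for every $f$ there is a number $t$ with
$$\sum_{i\in\mathcal I}(f_{v_i}-t)^2\le O(h)\,\mathcal E_S(f).\tag{9}$$
In (R1), (9) holds trivially with $t=f_r$.

**The limbs.** Every $v_i$ lies within distance $h$ of $r$. In (R2) this follows from (c) and exchangeability. Each limb therefore has length at most $4h$.

Fix an edge. The piece of limb $i$ contributes expected load at most $2/Q$. The path attached to a rooted piece contributes at most $1/Q$. In (R1), the connection from a free handle contributes at most $(h+1)/k$, by Lemmas 3.3(i) and 4.1. In (R2), it contributes at most
$$6\sum_{s,v}\mu(s,v)\,g_s\sum_u\frac{K\mu(u\mid s,v)}k\,\mathbb E[\text{load}\mid s,u,v]\le\frac{6h}k ,$$
by (b). The expected total load of all limbs is thus $O(1)$.

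Different limbs, together with their pairs and credited nodes, are independent. Conditional on all the data of limb $i$, the expectation of $\sum_e\ell_e\omega_e$ for that limb is $O(h)$. For large $b$, it therefore fails to be $bh$-good with conditional probability at most $\epsilon/(6\tau)$.

**Size and gap.** Unless the output is $\{r\}$, it is a connected union of $O(q)$ wires with $O(h)$ nodes each. Hence $|S|=O(k)$.

Each wire contains some $v_i$ with $i\in\mathcal I$, and we can assign the wires so that each index is used $O(1)$ times. For such a wire $P$,
$$\sum_{u\in P}(f_u-t)^2\le O(h)\big[(f_{v_i}-t)^2+(\mathrm{osc}_Pf)^2\big].$$
Sum over the wires, using (9) and applying Lemma 3.1 separately to the backbone and the limbs. The final path from $r$ has squared oscillation at most $h\,\mathcal E_S(f)$. We obtain
$$\sum_{u\in S}d_u(f_u-t)^2\le O(dh^2)\,\mathcal E_S(f).$$
Since $h^2=O(\log^2n/\lambda)$, this is the claimed gap. In (R1) we have $t=f_r$, so it is the anchored gap.

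**Signal.** Condition on the pairs and on a successful backbone, so that $|\mathcal I|\ge q/2$. The pieces are still independent, with the laws given by Lemma 4.1. Let $\bar y$ be the average of $\hat y^i$ over $i\in\mathcal I$. Then $\bar y\in[0,1]^V$ and $x\cdot\bar y=W$.

Node $u$ is credited by some $i\in\mathcal I$ with probability at least
$$1-e^{-\tau\bar y_u/2}\ge(1-e^{-\tau/2})\,\bar y_u .$$
Choose $\tau$ so that $e^{-\tau/2}\le\epsilon/3$.

Now remove the conditioning. Each limb has expected credited signal $W/Q$. The expected signal credited to limbs that are not good is therefore at most
$$q\cdot\frac WQ\cdot\frac\epsilon{6\tau}\le\frac{\epsilon W}3 .$$
It follows that
$$\mathbb E\,x(S)\ge(1-\epsilon/3)^2W-\epsilon W/3\ge(1-\epsilon)W .$$

Finally, suppose $k\le h$. Then $Q=3$ and $q=O(1)$. The pieces and their paths to $r$ have $O(k)$ nodes in total. The same signal calculation applies, with no limbs discarded. By (3), both gaps are $\Omega(1/(dk^2))$, and hence $\Omega(1/(dh^2))$. ∎
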